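\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Condition}{Condition}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\def\trans{^{\rm T}}
\def\Var{\operatorname{Var}}
\def\R{\mathbb{R}}
\def\X{\mathbf{X}}
\def\eps{\varepsilon}
\def\Ph{\widehat{P}}

\begin{document}

\begin{center}
{\LARGE\bf Asymptotic optimality of discriminant analysis without labels for an arbitrary number of classes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Results on the asymptotic optimality of discriminant analysis with a growing number $K$ of classes require many labelled observations from every class. Unlabelled observations determine only the mixture of the classes. For general class means, the known ways of recovering the classes from the mixture either deteriorate with $K$ or need a separation that grows with $K$. We show that a small classification error is enough. For two normal mixtures with arbitrary means, covariance matrices and weights, the distance between the labelled distributions is at most an absolute constant times the sum of the distance between the mixtures and the two Bayes errors. If each class overlaps the rest by less than an absolute constant, erasing the labels changes Hellinger distances by at most a constant factor. No constant depends on $K$ or on the dimension $p$. We apply these inequalities to quadratic and sparse linear discriminant analysis. In the linear case, with $s$ relevant features, an unrestricted unknown covariance matrix and overlap $o(1/\log^2K)$, asymptotic optimality is attained with three labels per class and, up to logarithmic factors, $Ks$ unlabelled observations. Order $Ks\log(ep/s)$ observations are necessary even if all are labelled. The rules are not computationally efficient.
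\end{abstract}

\noindent\underline{\bf Short title}: Asymptotic optimality without labels

\section{Introduction}

A classification rule is asymptotically optimal if the ratio of its error to the Bayes error tends to one. For two normal classes in high dimensions, Shao et al.\ (2011) and Cai and Liu (2011) proved this property for sparse versions of linear discriminant analysis (LDA). Luo and Qi (2015) extended it to an arbitrary number $K$ of classes; for the classic rule in dimension $p$ their conditions require more than $K^8p^2$ observations. Further error bounds for multiclass LDA are given by Cai and Zhang (2019), Abramovich and Pensky (2019) and Bing et al.\ (2026). All of this work assumes a labelled sample. But an arbitrary $K$ may be of the same order as the number of labels, a possibility that Luo and Qi allow for when they estimate the covariance matrix. In that case no rule based on the labelled sample alone is uniformly asymptotically optimal (Theorem \ref{t:lower}). The missing information must come from unlabelled observations.

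Unlabelled observations determine the mixture of the classes, whose density can be estimated at nearly the parametric rate (Ashtiani et al., 2018). The obstacle is the passage from the mixture to the classes. General inverse bounds have exponents or constants that depend on $K$ (Heinrich and Kahn, 2018; Nguyen et al., 2026). For spherical classes, Regev and Vijayaraghavan (2017) showed that a minimum distance of order $\sqrt{\log K}$ is what guarantees a polynomial sample size. Under that separation, Kwon and Caramanis (2020) obtained accuracy $\eps$ from $\max(Kp/\eps^2,K^3p)$ observations, up to logarithms. Bakshi and Kothari (2020) and Diakonikolas et al.\ (2020) allow arbitrary covariance matrices, when all pairwise overlaps lie below a function of $K$. The exponent of the optimal clustering error has been attained under separation conditions (L\"offler et al., 2021; Chen and Zhang, 2024), and sparse discriminant vectors have been treated for a fixed number of classes (Cai et al., 2019). Closest to our viewpoint is Romanov et al.\ (2022). For means drawn at random from a sphere, they found that learning without labels is as easy as with labels when the means form a reliable channel code. They suggested that in general the classification error, rather than the minimum distance, governs the difficulty.

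In this paper we prove that a small classification error suffices, for all means, covariance matrices and weights. Our main theorems bound the distance between two labelled models by the distance between their mixtures, with absolute constants. We then construct rules from unlabelled data. With no separation condition, their error is within a constant factor of the Bayes error, plus a nearly parametric term. With a small overlap the factor becomes one. For sparse LDA, which includes the classic model, we attain asymptotic optimality at the sample size that a fully labelled sample would need, up to logarithmic factors.

Section 2 gives the notation and conditions, and Section 3 the main inequalities. Section 4 applies them to quadratic and sparse linear discriminant analysis. Section 5 treats asymptotic optimality at nearly the smallest possible sample size. Section 6 discusses what remains open. The proofs are in the appendix.

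\section{Labelled and unlabelled normal classes}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For nonnegative integrable functions on $\R^p$ we write $u(A)=\int_Au$ and $H^2(u,v)=\int(\sqrt u-\sqrt v)^2$. The standard normal distribution function is $\Phi$.

A {\it model} is a list $F=(f_1,\dots,f_K)$ with $f_i=\pi_i\phi_i$, where $\pi_i>0$ and $\phi_i$ is the density of $N_p(\mu_i,\Sigma_i)$. The weights sum to one, except in Section 3 and its proofs, where they are arbitrary. The {\it mixture} is $f=\sum_if_i$, and $f^*=\max_if_i$. The Bayes rule $T_F$ assigns $x$ to the first $i$ with $f_i(x)=f^*(x)$. The Bayes error and the {\it overlap} are
\begin{align*}
R(F)=\int(f-f^*),\qquad \omega(F)=\max_i\frac1{\pi_i}\int\min(f_i,f-f_i).
\end{align*}
The last integral is the smallest error for telling class $i$ from the rest. Thus the overlap is small if some rule has precision and recall close to one for every class. Deleting classes does not increase it. Directly from the definitions,
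\begin{align}
\phi_i(f_i\le f/2)\le\omega(F),\qquad \omega(F)\min_i\pi_i\le R(F)\le\omega(F)\sum_i\pi_i.\label{e:basic}
\end{align}
A second model is written $G=(g_1,\dots,g_{K'})$ with $g_j=\pi_j'\psi_j$. After padding the shorter list with zeros, we define the labelled distances
\begin{align*}
D_1(F,G)=\min_\sigma\sum_i\|f_i-g_{\sigma(i)}\|_1,\qquad D_H^2(F,G)=\min_\sigma\sum_iH^2(f_i,g_{\sigma(i)}),
\end{align*}
where $\sigma$ runs over permutations. We use two conditions.

\begin{Condition}\label{c:overlap}
$\omega(F)\le\omega_0$, where $\omega_0$ is the absolute constant of Theorem \ref{t:hell}.
\end{Condition}

\begin{Condition}\label{c:sparse}
The weights are equal, the classes have a common covariance matrix $\Sigma$, and all discriminant vectors $\Sigma^{-1}(\mu_i-\mu_j)$ vanish outside one set of $s$ coordinates, $1\le s\le p$.
\end{Condition}

Condition \ref{c:overlap} does not force the distances to grow with $K$. Equally likely classes with unit variance and means spaced by $\Delta$ on a line have overlap at most $4\Phi(-\Delta/2)$ for every $K$. Nor does it require the pairwise errors to be summable. For equally likely classes $N(ae_i,I)$ with $a^2=3\log K$, the overlap tends to zero, while the pairwise errors of each class sum to infinity in the limit.

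We write $\Theta(K,s)$ for the models with $K$ classes that satisfy Condition \ref{c:sparse}. The case $s=p$ is the classic LDA model. Nothing is assumed about the eigenvalues of $\Sigma$ or the size of the means.

Let $F$ be the true model, $R_{OPT}=R(F)$ and $\omega=\omega(F)$. For a rule $T$ built from a sample $\X$, let $R_T(\X)$ be the conditional probability, given $\X$, of misclassifying a new observation. An unlabelled sample cannot reveal the names of the classes, so we also use $\overline R_T(\X)$, the minimum of $R_{\sigma\circ T}(\X)$ over permutations $\sigma$. The first part of the next definition is that of Shao et al.\ (2011).

\begin{Definition}
$T$ is asymptotically optimal if $R_T(\X)/R_{OPT}-1=o_p(1)$. It is asymptotically optimal up to names if the same holds for $\overline R_T(\X)$.
\end{Definition}

\section{Upper bounds for the labelled distance}

Our first theorem has no hypotheses.

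\begin{Theorem}\label{t:add}
For any two models $F$ and $G$, in any dimension and with any numbers of classes,
\begin{align*}
D_1(F,G)&\le C\{\|f-g\|_1+R(F)+R(G)\},\\
D_H^2(F,G)&\le C\{H^2(f,g)+R(F)+R(G)\}.
\end{align*}
\end{Theorem}

When the right hand sides are small, the largest $f_i$ nearly equals the largest $g_j$ at a typical point. The difficulty is that $T_G$ might cut each cell of $T_F$ into very many pieces, and agreement of two densities on a tiny piece says little.

To overcome this, we observe the point through Gaussian noise of decreasing variance. This is the stochastic localization of Eldan (2013), in the form described by El Alaoui and Montanari (2022). We follow the two posterior laws of the point under $\phi_i$ and $\psi_j$. They merge as the noise vanishes. A maximal inequality and the anticoncentration of quadratic polynomials show that their distance never takes a moderate value. By continuity it is small from the start, so $\phi_i$ is close to $\psi_j$. Anticoncentration is also central, in a different way, in Bakshi and Kothari (2020) and Diakonikolas et al.\ (2020).

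If every class has a small overlap, the Bayes errors disappear from the bound.

\begin{Theorem}\label{t:hell}
There is an absolute constant $\omega_0>0$ such that any two models with overlaps at most $\omega_0$ satisfy
\begin{align*}
H(f,g)\le D_H(F,G)\le C\,H(f,g).
\end{align*}
\end{Theorem}

\begin{Remark}\leavevmode
\begin{itemize}
\item[1.] The error terms in Theorem \ref{t:add} have the right order. For $F=(\phi)$ and $G=((1-a)\phi,a\phi)$ with $a\le1/2$, we have $f=g$, $R(F)=0$, $R(G)=a$ and $D_1(F,G)=2a$.
\item[2.] Theorem \ref{t:hell} is global: the models need not be close, and need not have the same number of classes. On any family satisfying Condition \ref{c:overlap}, the labelled and unlabelled Hellinger metrics are therefore equivalent. For comparison, the corresponding step of Kwon and Caramanis (2020) needs spherical classes, separation of order $\sqrt{\log K}$, and a distance between the mixtures below $\min_i\pi_i/4$.
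\end{itemize}
\end{Remark}

\section{Quadratic and sparse linear discriminant analysis}

Let $\X$ consist of $n\ge2$ independent unlabelled observations from $f$, with empirical measure $\Ph$. We consider two families $\Theta$, with rates $\rho_n$:
\begin{align*}
&\text{(Q) all models with $K$ classes,}&&\rho_n=Kp^2\log^2n/n;\\
&\text{(L) }\Theta=\Theta(K,s),&&\rho_n=s(K\log n+\log p)\log n/n.
\end{align*}
We use minimum distance estimates in the manner of Yatracos (1985). Appendix A.3 constructs a class $\mathcal A$ of sets that approximate the level sets of ratios of mixtures. For a large constant $C$, let
\begin{align*}
\mathcal C=\Big\{G\in\Theta:\ \sup_{A\in\mathcal A}\big(g(A)^{1/2}-\Ph(A)^{1/2}\big)^2\le C\rho_n/\log n\Big\}.
\end{align*}
Let $G_1\in\mathcal C$ minimize $R(G)$ to within $1/n$, and let $G_2$ be any member of $\mathcal C$ with $\omega(G_2)\le\omega_0$. Their Bayes rules are $T_1$ and $T_2$. Here and below, choices are made measurably, and arbitrarily when no candidate exists.

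\begin{Theorem}\label{t:cluster}
In both cases, for every $F\in\Theta$, the following hold with probability at least $1-1/n$.
\begin{itemize}
\item[(a)] $\overline R_{T_1}(\X)\le C(R_{OPT}+\rho_n)$.
\item[(b)] Under Condition \ref{c:overlap}, $\overline R_{T_2}(\X)^{1/2}\le R_{OPT}^{1/2}+C\rho_n^{1/2}$. In case (Q), also $D_H^2(F,G_2)\le C\rho_n$.
\end{itemize}
\end{Theorem}

\begin{Remark}\leavevmode
\begin{itemize}
\item[1.] Suppose $\rho_n\to0$. By (a), the classes can be recovered from unlabelled data with vanishing error if and only if $R_{OPT}\to0$, however fast $K$ grows. Under Condition \ref{c:overlap}, $T_2$ is asymptotically optimal up to names if $\rho_n=o(R_{OPT})$.
\item[2.] Up to logarithms, $n\rho_n$ is the number of relevant parameters. This confirms the positive half of the suggestion of Romanov et al.\ (2022), at sample sizes where the class densities can be estimated. Their results concern a coarser accuracy, which we do not treat.
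\end{itemize}
\end{Remark}

\section{Sparse LDA at nearly the labelled sample size}

The requirement $\rho_n=o(R_{OPT})$ is severe when $R_{OPT}$ is very small. In that case one missed class destroys optimality, while Theorem \ref{t:cluster} controls only an average over classes. We now give a procedure for $\Theta(K,s)$, $K\ge2$, that halves the number of missed classes in each round.

For densities on $\R^p$, let $d(\phi,\psi)$ be the supremum of $|\phi(A)-\psi(A)|$ over half spaces $A$ whose normal vector has at most $2s$ nonzero entries. Let $\mathcal B_k$ be the class of sets in Lemma \ref{l:batch}. Fix a level $\eps>0$ and put $\gamma=C_1\eps$, with $C_1$ a large constant. Split $\X$ into $\lfloor\log_2K\rfloor+1$ batches of equal size, discarding any remainder. Start with arbitrary normal densities $\psi_1,\dots,\psi_K$, with $k=K$ and $\delta=0$. While $k\ge1$, let $\Ph$ be the empirical measure of a new batch and carry out three steps.

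\begin{itemize}
\item[1.] {\it Isolate a group of classes.} For each $I\subset\{1,\dots,K\}$ with $k\le|I|\le2k$, consider the regions
\begin{align*}
U=\Big\{x:\ \max_{i\in I}\phi_i'(x_S)>\sum_{l\notin I}\phi_l'(x_S)\Big\}.
\end{align*}
Here $S$ is any set of $s$ coordinates and $\phi_i'$ is the density of $N(\nu_i,\Sigma')$ on $\R^S$. For $i\in I$, $\nu_i$ is free. For $l\notin I$, $\nu_l$ is the mean of $x_S$ under $\psi_l$. The matrix $\Sigma'$ is the covariance of $x_S$ under $\psi_l$ for the first $l\notin I$. If $|I|=K$, the only region is $\R^p$. Call $U$ {\it admissible} if
\begin{align*}
\sum_{l\notin I}\sup\{\phi(U):\ \phi\text{ normal},\ d(\phi,\psi_l)\le\delta\}\le16\eps k.
\end{align*}
Let $U_I$ be an admissible region that maximizes $\Ph(U)$.

\item[2.] {\it Fit the group.} Choose $G^I\in\Theta(|I|,s)$ with $R(G^I)\le\eps$ whose mixture satisfies
\begin{align*}
\big|g^I(B)-K\Ph(U_I\cap B)/|I|\big|\le33\eps\quad\text{for all }B\in\mathcal B_{|I|}.
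\end{align*}

\item[3.] {\it Select a group.} Call a set $J$ of size $k$ {\it stable} if the following holds for every $I\supset J$ with $|I|\le2k$. The class densities of $G^J$, together with $\psi_l$ for $l\in I\setminus J$, can be paired with the class densities of $G^I$ so that, with at most $k/5$ exceptions, those of $G^J$ are within $d$-distance $2\gamma$ of their partners and the $\psi_l$ are within $\delta+\gamma$ of theirs. Choose a stable $J$ and replace $(\psi_l)_{l\in J}$ by the class densities of $G^J$. Replace $k$ by $\lfloor k/2\rfloor$ and $\delta$ by $\delta+3\gamma$.
\end{itemize}

At the end, let $\mathcal C_\eps$ consist of the models in $\Theta(K,s)$ whose class densities are, in some order, within $\delta$ of $\psi_1,\dots,\psi_K$. We select the level by the method of Lepski (1991). Put
\begin{align*}
\eps_n=\{Ks\log K\,\log(np)/n\}^{1/2}.
\end{align*}
The levels are the numbers $\eps=2^jC_2\eps_n\le1$, $j\ge0$, that satisfy $\eps\log K\,\log(K/\eps)\le c_1$, where $C_2$ is large and $c_1$ is small. Take the smallest level $\eps$ for which $\bigcap_{\eps'\ge\eps}\mathcal C_{\eps'}$ is not empty, and let $T_3$ be the Bayes rule of a member. The rule uses only $\X$, $K$ and $s$.

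\begin{Theorem}\label{t:ratio}
Suppose that Condition \ref{c:sparse} holds and
\begin{align*}
b_n=(\omega+\eps_n)\,\log K\,\log(K/R_{OPT})\le c.
\end{align*}
Then, with probability at least $1-1/n$, $\ \overline R_{T_3}(\X)/R_{OPT}-1\le Cb_n$.
\end{Theorem}

As in Castelli and Cover (1995), labels are now needed only to name the cells. Take three further independent observations from each class. Give a cell of $T_3$ the name of any class that has at least two of its three observations there, and call the resulting rule $T_4$.

\begin{Theorem}\label{t:names}
If Condition \ref{c:sparse} holds and $b_n\to0$, then $T_4$ is asymptotically optimal, and $R_{T_4}/R_{OPT}-1=O_p(b_n)$.
\end{Theorem}

The next theorem shows that labelling the whole sample would not help much.

\begin{Theorem}\label{t:lower}
Let $K\ge2$, $2\le s\le p$ and $\bar\omega>0$. For every rule $T$ based on $n$ independent labelled observations, there is $F\in\Theta(K,s)$ with $\Sigma=I$ and $\omega\le\bar\omega$ such that, with probability at least $1/7$,
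\begin{align*}
\frac{R_T}{R_{OPT}}-1\ge c\min\Big\{1,\frac{Ks\log(ep/s)}{n}\Big\}.
\end{align*}
\end{Theorem}

\begin{Remark}\leavevmode
\begin{itemize}
\item[1.] By \eqref{e:basic}, $R_{OPT}\ge\omega/K$. Hence $b_n\to0$ if $\omega\log^2K\to0$ and
\begin{align*}
n\gg Ks\,\log^3K\,\log^2(K/R_{OPT})\,\log(np).
\end{align*}
This matches Theorem \ref{t:lower} up to logarithms of $n$, $p$, $K$ and $1/R_{OPT}$.
\item[2.] Let $M_{min}$ and $M_{max}$ be the smallest and largest squared Mahalanobis distances between class means. Since $\omega\ge2\Phi(-\sqrt{M_{min}}/2)$, we have $\log(K/R_{OPT})\le C(\log K+M_{min})$. So for $s=p$ we need about $KpM_{min}^2$ unlabelled observations, up to logarithms. Theorem 4.2 of Luo and Qi (2015) needs $n\gg K^8p^2M_{max}^2\log p$ labelled observations and bounded eigenvalues of $\Sigma$. It does not, however, need a small overlap.
\end{itemize}
\end{Remark}

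\section{Discussion}

For normal classes that can be classified accurately, the mixture determines the classes with constants free of the dimension and of the number of classes. As a result, labels are needed essentially only to name the classes.

Three limitations remain. First, our rules are exhaustive searches. With an unknown covariance matrix there is evidence of a computational gap already for two classes (Davis et al., 2021). Second, $\omega_0$ is a small constant that we have not computed, and we do not know how large an overlap can be allowed. Third, Theorem \ref{t:ratio} needs $\omega=o(1/\log^2K)$. If a few classes have a larger overlap while $R_{OPT}$ is very small, only Theorem \ref{t:cluster} applies. The sample size it requires can then exceed the lower bound by a factor $K$, up to logarithms.

\appendix
\section{Proofs of theorems}

\subsection{Proof of Theorem \ref{t:add}}

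Let $u$ be a polynomial of degree at most two in a normal vector of any dimension. Carbery and Wright (2001, Theorem 8) proved that $P\{|u|\le t(Eu^2)^{1/2}\}\le C\sqrt t$ for $u\neq0$. We can therefore fix an absolute constant $\eta\in(0,1/10]$ such that
\begin{align}
P(|u|\le\eta)\ge1/2\quad\Longrightarrow\quad\Var u\le1/128.\label{e:cw}
\end{align}
We also have
\begin{align}
\Var u\le1/8\quad\Longrightarrow\quad\log Ee^{u-Eu}\le\Var u.\label{e:mgf}
\end{align}
Indeed, up to an additive constant, $u=\sum_l(b_lz_l-a_lz_l^2/2)$ with independent standard normal $z_l$. Then $\Var u=\sum_l(b_l^2+a_l^2/2)$, so $|a_l|\le1/2$. The logarithm in \eqref{e:mgf} equals $\frac12\sum_l\{a_l-\log(1+a_l)+b_l^2/(1+a_l)\}$, and $a-\log(1+a)\le a^2$ for $|a|\le1/2$.

For normal densities put $\ell=\log(\psi/\phi)$ and $v(\phi,\psi)=\Var_\phi\ell$. Since $E_\phi e^\ell=1$, \eqref{e:mgf} and Pinsker's inequality show that, if $v=v(\phi,\psi)\le1/8$,
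\begin{align}
0\le-E_\phi\ell\le v,\qquad\sup_A|\phi(A)-\psi(A)|\le\sqrt{v/2}.\label{e:tv}
\end{align}

For $t\ge0$ and $y\in\R^p$, let $\phi^{t,y}(z)$ be the normal density proportional to $e^{y\trans z-t\|z\|^2/2}\phi(z)$. Let $\xi$ be a standard Brownian motion in $\R^p$. Discarding a null set, its paths are continuous and satisfy $\xi_0=0$ and $\xi_t/t\to0$. Call $(x,\xi)$ {\it good for} $(\phi,A)$ if $\phi^{t,tx+\xi_t}(A)\ge7/8$ for all $t\ge0$.

\begin{Lemma}\label{l:loc}
(a) If $x\sim\phi$ is independent of $\xi$, then $(x,\xi)$ fails to be good for $(\phi,A)$ with probability at most $8\phi(A^c)$.

(b) Suppose that some $(x,\xi)$ is good for both $(\phi,A)$ and $(\psi,B)$, and that $|\ell-a|\le\eta$ on $A\cap B$ for a constant $a$. Then $v(\phi,\psi)\le1/128$.
\end{Lemma}

\begin{proof}
Put $y_t=tx+\xi_t$, $\phi^t=\phi^{t,y_t}$ and $\psi^t=\psi^{t,y_t}$.

(a) By the Cameron--Martin and Bayes formulas, $\phi^t$ is the conditional density of $x$ given $(y_r)_{r\le t}$. So $\phi^t(A^c)$ is a continuous nonnegative martingale that starts at $\phi(A^c)$. Apply Doob's maximal inequality.

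(b) The function $\log(\psi^t/\phi^t)$ differs from $\ell$ by a constant. Hence $v_t=v(\phi^t,\psi^t)$ is the variance of the fixed polynomial $\ell$ under $\phi^t$. If $\phi$ is the density of $N(\mu,\Sigma)$, then $\phi^t$ has covariance $(\Sigma^{-1}+tI)^{-1}\to0$ and mean $(\Sigma^{-1}+tI)^{-1}(\Sigma^{-1}\mu+y_t)\to x$. So $v_t$ is continuous and tends to zero as $t\to\infty$.

Suppose $v_t\le1/8$. By \eqref{e:tv}, $\phi^t(B)\ge7/8-1/4$, so $\phi^t(A\cap B)\ge1/2$. Then \eqref{e:cw}, applied to $\ell-a$, gives $v_t\le1/128$. Thus $v_t$ never lies in $(1/128,1/8]$, and by continuity $v_0\le1/128$.
\end{proof}

Let $V_i=\{T_F=i\}$ and $W_j=\{T_G=j\}$. Call $(i,j)$ a {\it match} if
\begin{align}
v(\phi_i,\psi_j)\le\tfrac1{128},\quad\tfrac12\le\pi_j'/\pi_i\le2,\quad\phi_i(V_i)\ge\tfrac78,\quad\psi_j(W_j)\ge\tfrac78.\label{e:match}
\end{align}
Let $M$ be the union of $V_i\cap W_j$ over all matches, and let $\Lambda=H^2(f,g)+R(F)+R(G)$.

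\begin{Lemma}\label{l:match}
No class belongs to two matches, and
\begin{align*}
\sum_if_i\{(V_i\cap M)^c\}+\sum_jg_j\{(W_j\cap M)^c\}\le C\Lambda.
\end{align*}
In particular, the unmatched classes have total weight at most $C\Lambda$.
\end{Lemma}

\begin{proof}
By \eqref{e:tv}, matched densities differ by at most $1/16$ on every set. If $(i,j)$ and $(i,j')$ were different matches, $\psi_j$ and $\psi_{j'}$ would differ by at most $1/8$. But $\psi_j(W_j)\ge7/8$ and $\psi_{j'}(W_j)\le1/8$. The same argument applies to $(i,j)$ and $(i',j)$.

Since $H^2(f,f^*)\le R(F)$, and likewise for $G$, we have $H^2(f^*,g^*)\le3\Lambda$. Let $\Gamma=\{|\log(g^*/f^*)|\le\eta\}$. Outside $\Gamma$ we have $f^*+g^*\le C(\sqrt{f^*}-\sqrt{g^*})^2$, so $(f^*+g^*)(\Gamma^c)\le C\Lambda$. For $A_i=V_i\cap\Gamma$ and $B_j=W_j\cap\Gamma$ it follows that
\begin{align*}
\sum_if_i(A_i^c)+\sum_jg_j(B_j^c)=R(F)+R(G)+(f^*+g^*)(\Gamma^c)\le C\Lambda.
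\end{align*}

Suppose that some $(x,\xi)$ is good for both $(\phi_i,A_i)$ and $(\psi_j,B_j)$. We claim that $(i,j)$ is a match. On $A_i\cap B_j$ we have $|\log(g_j/f_i)|\le\eta$, so Lemma \ref{l:loc}(b) gives the first condition in \eqref{e:match}. Goodness at $t=0$ gives the last two. It also shows that $\phi_i$ and $\psi_j$ both give $A_i\cap B_j$ probability at least $11/16$. Hence $\pi_j'/\pi_i$ and its inverse are at most $16e^\eta/11<2$, which proves the claim.

So if $x\in(V_i\cap W_j)\setminus M$, then for every $\xi$ the pair $(x,\xi)$ fails to be good for $(\phi_i,A_i)$ or for $(\psi_j,B_j)$. At such an $x$, $\min(f^*,g^*)=\min(f_i,g_j)$. Integrating over $x$ and $\xi$ and using Lemma \ref{l:loc}(a),
\begin{align*}
\int_{M^c}\min(f^*,g^*)\le8\sum_if_i(A_i^c)+8\sum_jg_j(B_j^c)\le C\Lambda.
\end{align*}
On $\Gamma$ we have $f^*+g^*\le3\min(f^*,g^*)$, so $(f^*+g^*)(M^c)\le C\Lambda$. The sum in the lemma equals $R(F)+R(G)+(f^*+g^*)(M^c)$. An unmatched class contributes its whole weight to it.
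\end{proof}

Now pair the matched classes with each other, and the rest arbitrarily. For a match, $V_i\cap M=W_j\cap M$, and on this set $f_i=f^*$ and $g_j=g^*$. Elsewhere use $(\sqrt a-\sqrt b)^2\le|a-b|\le a+b$. Lemma \ref{l:match} gives
\begin{align*}
D_H^2(F,G)\le H^2(f^*,g^*)+C\Lambda,\qquad D_1(F,G)\le\|f^*-g^*\|_1+C\Lambda.
\end{align*}
The theorem follows, because $\|f^*-g^*\|_1\le\|f-g\|_1+R(F)+R(G)$ and $H^2(f,g)\le\|f-g\|_1$.\qed

\subsection{Proof of Theorem \ref{t:hell}}

The first inequality follows from $\sum_i(f_ig_{\sigma(i)})^{1/2}\le(fg)^{1/2}$. For the second, put $\chi(u,v)=\int(u-v)^2/(u+v)$, so that $H^2\le\chi\le2H^2$. Take $\omega_0\le1/8$. By \eqref{e:basic}, the last two conditions in \eqref{e:match} then hold automatically.

Renumber so that the matches are $(i,i)$ for $i\in\mathcal M$. Let $F'$ and $G'$ be the lists of unmatched classes, with sums $f'$ and $g'$. Put
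\begin{align*}
\chi_i=\frac{(f_i-g_i)^2}{f_i+g_i},\qquad D=\sum_{i\in\mathcal M}\int\chi_i,\qquad Z=\int(f'+g'),\qquad\chi=\chi(f,g).
\end{align*}
As $D_H^2(F,G)\le D+Z$, it suffices to show $D+Z\le C\chi$. For any $I\subset\mathcal M$, the Cauchy--Schwarz inequality gives
\begin{align}
\Big\{\sum_{i\in I}(f_i-g_i)\Big\}^2\Big/(f+g)\le\sum_{i\in I}\chi_i.\label{e:cs}
\end{align}

{\it Unmatched classes.} There is no match between $F'$ and $G'$, since it would be a match between $F$ and $G$. Lemma \ref{l:match} and \eqref{e:basic} give $Z\le C\{\chi(f',g')+\omega_0Z\}$. This is also true if a list is empty.

Let $E=\{f'+g'\ge(f+g)/6\}$. Outside $E$, either $f'<f/2$ or $g>2f$. The first set has $f'$-mass at most $\omega_0\int f'$. On the second, $f\le3(f-g)^2/(f+g)$. With the same argument for $g'$, we get $(f'+g')(E^c)\le\omega_0Z+6\chi$. By \eqref{e:cs}, $\int(f'-g')^2/(f+g)\le2\chi+2D$. Hence $\chi(f',g')\le12(\chi+D)+\omega_0Z+6\chi$, and for small $\omega_0$,
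\begin{align}
Z\le C(\chi+D).\label{e:Z}
\end{align}

{\it Matched classes.} The sets $E_i=\{f_i>f/2,\ g_i>g/2\}$, $i\in\mathcal M$, are disjoint. We first show that
\begin{align}
\int_{E_i^c}\chi_i\le C\omega_0^{1/4}\int\chi_i.\label{e:spread}
\end{align}
Take expectations under $\phi_i$, and put $u=\log(g_i/f_i)$. Then $\chi_i=f_i\kappa$, where $\kappa=(e^u-1)^2/(e^u+1)$ satisfies
\begin{align*}
c\min(u^2,1)\le\kappa\le u^2(1+e^u).
\end{align*}
By \eqref{e:mgf}--\eqref{e:match}, $Eu^2\le1$, $Ee^{4u}\le C$ and $Ee^{-u}\le C$. Gaussian hypercontractivity gives $(E|u|^q)^{1/q}\le(q-1)(Eu^2)^{1/2}$ for $q\ge2$ (Janson, 1997, Theorem 5.10). So $(E\kappa^2)^{1/2}\le CEu^2$ by the Cauchy--Schwarz inequality, and $E\kappa\ge cEu^2$ by the Paley--Zygmund inequality. Therefore $\int_A\chi_i\le C\phi_i(A)^{1/2}\int\chi_i$ for every set $A$.

Also $\phi_i(A)\le\{\psi_i(A)E(\phi_i/\psi_i)\}^{1/2}\le C\psi_i(A)^{1/2}$. With \eqref{e:basic} this gives $\phi_i(E_i^c)\le C\omega_0^{1/2}$, and \eqref{e:spread} follows.

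On $E_i$ we have $f_i+g_i\ge(f+g)/2$. Write $f_i-g_i=(f-g)-\sum_{l\in\mathcal M\setminus\{i\}}(f_l-g_l)-(f'-g')$. By \eqref{e:cs},
\begin{align*}
\chi_i\le6\Big\{\frac{(f-g)^2}{f+g}+\sum_{l\in\mathcal M\setminus\{i\}}\chi_l+f'+g'\Big\}\quad\text{on }E_i.
\end{align*}
Integrate over $E_i$ and sum over $i$. By \eqref{e:basic}, $(f'+g')(\bigcup_iE_i)\le\omega_0Z$. With \eqref{e:spread} we obtain $D\le6\chi+C\omega_0^{1/4}D+6\omega_0Z$. For small $\omega_0$, this and \eqref{e:Z} give $D+Z\le C\chi$.\qed

\subsection{Proof of Theorem \ref{t:cluster}}

We may assume $K\le n$, since otherwise the bounds are trivial. Let $\mathbb S(\mathcal A)$ be the largest number of subsets that a class $\mathcal A$ cuts out of $2n$ points. We use two standard results. If $\Ph$ is based on $n'\le n$ observations, then with probability at least $1-\alpha$,
\begin{align}
\sup_{A\in\mathcal A}\big(\Ph(A)^{1/2}-f(A)^{1/2}\big)^2\le4\{\log\mathbb S(\mathcal A)+\log(8/\alpha)\}/n'.\label{e:vc}
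\end{align}
This follows from the relative deviation bounds of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Second, by Warren's theorem, $N$ polynomials of degree at most three in $r$ real variables take at most $(CN)^r$ sign patterns (Goldberg and Jerrum, 1995).

{\it Projection.} Let $F,G\in\Theta(k,s)$. Choose a $p\times m$ matrix $\mathbf B$ of rank $m$, with $1\le m\le2\min(k,s)$ and at most $2s$ nonzero rows, whose column space contains the discriminant vectors of both models. The {\it projected models} are the laws of $z=\mathbf B\trans x$ in each class. Within each model, the ratios of class densities are functions of $z$. So projection preserves the posterior class probabilities, and hence the Bayes rules, Bayes errors and overlaps.

The logarithms of the $2k$ projected weighted densities have the form $z\trans\Omega z+b_i\trans z+c_i$, with one matrix $\Omega$ for each model. Fix $m$ and the rows where $\mathbf B$ may be nonzero, which can be done in at most $2kp^{2s}$ ways. For each $x$, these logarithms are then polynomials of degree at most three in at most $Cks$ parameters.

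In case (L), $f$ and $g$ below denote the projected mixtures. In case (Q) we do not project, and the $2K$ logarithms are linear in at most $CKp^2$ parameters.

{\it The class $\mathcal A$.} Let $q_1,\dots,q_{2K}$ be these logarithms and $u=(g-f)/(g+f)$. Consider the signs of $q_i-q_j-h/n$ for all $i,j$ and all integers $|h|\le n^2$. They determine each $\exp(q_i-\max_jq_j)$ within a factor $e^{1/n}$, or show that it is below $e^{-n}$. As $Ke^{-n}\le1/n$, they determine $u$ within $C_0/n$, for a constant $C_0$. So there is a fixed function $\tilde u\in[-1,1]$ of the signs with $|\tilde u-u|\le C_0/n$.

Let $\mathcal A$ consist of the subsets $\{\tilde u>t\}$ and $\{\tilde u<-t\}$ of $\R^p$, for all $t$ and all parameter values. By Warren's theorem, $\log\mathbb S(\mathcal A)\le Cn\rho_n/\log n$. By \eqref{e:vc}, $F\in\mathcal C$ with probability at least $1-1/n$. We work on this event.

{\it From level sets to the Hellinger distance.} The following dyadic argument is of the kind used by Pensia et al.\ (2024). For $G\in\mathcal C$ and $A\in\mathcal A$,
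\begin{align*}
\{g(A)-f(A)\}^2\le C(\rho_n/\log n)\,(f+g)(A).
\end{align*}
Let $A=\{\tilde u>t\}$ with $t\ge2C_0/n$. Then $g(A)-f(A)\ge(t/2)(f+g)(A)$, so $t^2(f+g)(A)\le C\rho_n/\log n$. The same holds for $\{\tilde u<-t\}$. Moreover $u^2\le Cn^{-2}+C\sum_tt^21\{|\tilde u|>t\}$, where $t$ runs over the powers of two in $[2C_0/n,1]$. Hence
\begin{align*}
H^2(f,g)\le\int u^2(f+g)\le C\rho_n.
\end{align*}

{\it Conclusion.} Number the classes of $G$ so as to attain $D_H=D_H(F,G)$. This is the Hellinger distance between the two joint laws of observation and label. So the square root of the error of any rule changes by at most $D_H$ when $F$ is replaced by $G$. Apply this to $T_G$ and $T_F$, and use that $T_G$ is optimal for $G$. We get
\begin{align*}
\overline R_{T_G}^{1/2}\le R(G)^{1/2}+D_H\le R_{OPT}^{1/2}+2D_H.
\end{align*}
For $G_1$ we have $R(G_1)\le R_{OPT}+1/n$, and Theorem \ref{t:add} gives $D_H^2\le C(R_{OPT}+\rho_n)$. For $G_2$, Theorem \ref{t:hell} gives $D_H^2\le C\rho_n$.\qed

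\subsection{Proof of Theorem \ref{t:ratio}}

The condition $b_n\le c$ implies that $\omega$ is small and that $n\ge CK\log K$. We need two lemmas.

\begin{Lemma}\label{l:batch}
For $k\le n$ there is a class $\mathcal B_k$ containing $\R^p$, with $\log\mathbb S(\mathcal B_k)\le Cks\log(np)$, that has the following property. If $F,G\in\Theta(k,s)$ have Bayes errors at most $\eps$ and $|f(B)-g(B)|\le\eps$ for all $B\in\mathcal B_k$, then after renumbering $\sum_id(\phi_i,\psi_i)\le C\eps k$.
\end{Lemma}

\begin{proof}
Besides $\R^p$, let $\mathcal B_k$ contain two kinds of sets, for all pairs of models in $\Theta(k,s)$. The first is $\{f^*>g^*\}$, computed from the projected models. The second is $\bigcup_i(W_i\cap A_i)$, where $W_i=\{T_G=i\}$ and the $A_i$ are half spaces as in the definition of $d$. There are at most $2kp^{Cks}$ choices of supports and of $m$. Given these, membership is decided by the signs of $Ck^2$ polynomials in $Cks$ parameters. Warren's theorem gives the bound on $\mathbb S$.

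For the projected models, the first kind of set gives $\|f^*-g^*\|_1\le2\eps+R(F)+R(G)$, so $\|f-g\|_1\le6\eps$. By Theorem \ref{t:add}, after renumbering, $\sum_i\{\phi_i(W_i^c)+\psi_i(W_i^c)\}\le C\eps k$. For $B=\bigcup_i(W_i\cap A_i)$,
\begin{align*}
\eps k\ge k\{f(B)-g(B)\}\ge\sum_i\{\phi_i(A_i)-\psi_i(A_i)\}-\sum_i\{\phi_i(W_i^c)+\psi_i(W_i^c)\}.
\end{align*}
Take the supremum over the $A_i$, noting that the complement of a half space is a half space.
\end{proof}

\begin{Lemma}\label{l:stab}
Let $F\in\Theta(K,s)$ with $\omega\le1/2$, and let $S$ be a set of at most $2s$ coordinates containing the relevant ones. Let $\phi_i'$ be the density of $N(\nu_i,\Sigma')$ on $\R^S$. Suppose that each $\nu_i$ is the mean of $x_S$ under a normal density within $d$-distance $\delta$ of $\phi_i$, and that $\Sigma'$ is the covariance of $x_S$ under a normal density within $\delta$ of some $\phi_i$. Let $\lambda\ge\log(4K)$ and $\delta\lambda\le c$.

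Fix $l$ and a normal density $\phi$ with $d(\phi,\phi_l)\le\delta$. Then $x\sim\phi_l$ and $x'\sim\phi$ can be coupled, with $x'=x$ if $\phi=\phi_l$, so that the following holds with probability at least $1-4Ke^{-\lambda}$. For every $i$, the ratios $a_i=\phi_i(x)/\phi_l(x)$ and $a_i'=\phi_i'(x_S')/\phi_l'(x_S')$ satisfy
\begin{align}
|\log(a_i'/a_i)|\le C\delta\lambda\le1/2\qquad\text{or}\qquad\max(a_i,a_i')\le e^{-\lambda}.\label{e:alt}
\end{align}
Moreover,
\begin{align}
\phi_l\Big\{x:\ \phi_l'(x_S)\le\sum_{i\ne l}\phi_i'(x_S)\Big\}\le3\omega+4Ke^{-\lambda}.\label{e:own}
\end{align}
\end{Lemma}

\begin{proof}
Only the coordinates in $S$ matter. Transform them linearly so that their true covariance is $I$. If the distribution functions of $N(0,1)$ and $N(m,\sigma^2)$ differ by at most $\delta$, evaluating at $m$ and $m+\sigma$ gives $|m|+|\sigma-1|\le C\delta$. Apply this in every direction. Each $\nu_i$, and the mean $\mu''$ of $\phi$, is within $C\delta$ of the corresponding true mean. The matrix $\Sigma'$, and the covariance $\Sigma''$ of $\phi$, are within $C\delta$ of $I$ in operator norm.

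Put $x_S=\mu_l+z$ and $x_S'=\mu''+(\Sigma'')^{1/2}z$, with $z$ standard normal. For $i\ne l$, let $b=\mu_i-\mu_l$ and $\Delta=\|b\|$. Since $2\Phi(-\Delta/2)\le\omega$, we have $\Delta\ge1$. Now
\begin{align*}
\log a_i&=b\trans z-\Delta^2/2,\\
\log a_i'&=(\nu_i-\nu_l)\trans(\Sigma')^{-1}\{x_S'-(\nu_i+\nu_l)/2\}=(b+e)\trans z-\Delta^2/2+r,
\end{align*}
with nonrandom $e$ and $r$ satisfying $\|e\|\le C\delta\Delta$ and $|r|\le C\delta\Delta^2$. With probability at least $1-4Ke^{-\lambda}$, for all $i$ we have $|b\trans z|\le\Delta\sqrt{2\lambda}$ and $|e\trans z|\le\|e\|\sqrt{2\lambda}$. If $\Delta\le10\sqrt\lambda$, the first alternative in \eqref{e:alt} holds. Otherwise both logarithms are at most $-\Delta^2/4\le-\lambda$.

Under \eqref{e:alt}, $\sum_{i\ne l}a_i'\le2\sum_{i\ne l}a_i+1/4$. So $\sum_{i\ne l}a_i'\ge1$ implies $\sum_{i\ne l}\phi_i\ge\phi_l/3$ at $x$. The last event has $\phi_l$-probability at most $3\omega$, which proves \eqref{e:own}.
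\end{proof}

{\it One round.} Fix a level $\eps\ge\omega$. We prove by induction that at the start of each round, after renumbering the true classes,
\begin{align}
d(\psi_l,\phi_l)\le\delta\quad\text{for all $l$ outside a set $J^*$ of size $k$.}\label{e:inv}
\end{align}
This is empty for $k=K$. Assume it, and condition on the earlier batches. Put $\lambda=\log(K^2/\eps)$. Since $\delta\le C\eps\log K$, the restriction on the levels makes $\eps$ and $\delta\lambda$ as small as needed. Consider any $I\supset J^*$ with $|I|\le2k$. By \eqref{e:inv}, every admissible $U$ satisfies
\begin{align}
\sum_{l\notin I}\phi_l(U)\le16\eps k,\qquad f(U)\le3k/K.\label{e:adm}
\end{align}

Let $U^*$ be the region given by the true set $S$ and the true means for $i\in I$. We show that it is admissible and that
\begin{align}
\sum_{i\in I}\phi_i(U^*)\ge|I|-14\eps k.\label{e:cover}
\end{align}
This is trivial if $|I|=K$. Otherwise Lemma \ref{l:stab} applies with $2\delta$ in place of $\delta$, and \eqref{e:own} gives \eqref{e:cover}.

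For admissibility, let $l\notin I$ and let $\phi$ be normal with $d(\phi,\psi_l)\le\delta$. If $x'\in U^*$, then $a_i'>\sum_{j\notin I}a_j'\ge1$ for some $i\in I$. Under \eqref{e:alt} this gives $\sum_{j\notin I}a_j\le2a_i'+1/4\le6a_i$. Put $h=\sum_{j\notin I}\phi_j$ and $E=\{h\le6\sum_{i\in I}\phi_i\}$. We have shown that $\phi(U^*)\le\phi_l(E)+4\eps/K$. The sum of these bounds over $l\notin I$ is at most
\begin{align*}
h(E)+4\eps\le6\sum_{i\in I}\int\min(h,\phi_i)+4\eps\le6\omega|I|+4\eps\le16\eps k.
\end{align*}
So $U^*$ is admissible.

Consider all sets $U\cap B$, where $I$ varies, $U$ is a region for $I$ and $B\in\mathcal B_{|I|}$. There are at most $(K+1)^{2k}p^s$ choices of $I$ and $S$. Given these, the sum over $l\notin I$ is a fixed function of $x$. So $U$ is described by at most $2k$ quadratic inequalities in at most $2ks$ parameters, and the class has $\log\mathbb S\le Cks\log(np)$.

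The batch has at least $cn/\log K$ observations and $\eps\ge C_2\eps_n$. For large $C_2$, the right hand side of \eqref{e:vc} with $\alpha=n^{-3}$ is at most $\eps^2k/(100K)$. By \eqref{e:adm}, with probability at least $1-n^{-3}$,
\begin{align*}
|\Ph(U\cap B)-f(U\cap B)|\le\eps k/K
\end{align*}
for all $I\supset J^*$, all admissible $U$ and all $B\in\mathcal B_{|I|}$. We work on this event.

Since $\Ph(U_I)\ge\Ph(U^*)$, \eqref{e:cover} gives $Kf(U_I)\ge|I|-16\eps k$. By \eqref{e:adm}, $\sum_{i\in I}\phi_i(U_I^c)\le32\eps k$. Therefore
\begin{align*}
\Big|K\Ph(U_I\cap B)-\sum_{i\in I}\phi_i(B)\Big|\le33\eps k\quad\text{for all }B\in\mathcal B_{|I|}.
\end{align*}
The model formed by the true classes in $I$, with equal weights, has Bayes error at most $\omega\le\eps$. So it is a candidate in Step 2. By Lemma \ref{l:batch}, the class densities of $G^I$ can be paired with $(\phi_i)_{i\in I}$ with total distance at most $C\eps k$. For large $C_1$, at most $k/10$ of these pairs are more than $\gamma$ apart.

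Composing the pairings for $I$ and $J^*$, and using \eqref{e:inv} on $I\setminus J^*$, shows that $J^*$ is stable. Now let $J$ be any stable set, and take $I=J\cup J^*$. Compose the pairing of Step 3 with the pairing between $G^I$ and $(\phi_i)_{i\in I}$. With at most $3k/10$ exceptions, the entries of the new list with indices in $I$ are within $\delta+3\gamma$ of distinct true classes in $I$. The entries outside $I$ are unchanged and satisfy \eqref{e:inv}. Thus \eqref{e:inv} holds for the new values of $k$ and $\delta$.

After the last round $k=0$, so $F\in\mathcal C_\eps$. There are at most $n^2$ pairs of a level and a round. Hence, with probability at least $1-1/n$, $F\in\mathcal C_\eps$ for all levels $\eps\ge\omega$.

{\it The ratio.} Let $\eps^*$ be the smallest number $2^jC_2\eps_n$, $j\ge0$, that is at least $\omega$. Then $R_{OPT}\le\eps^*\le C(\omega+\eps_n)$, so $b_n\le c$ ensures that $\eps^*$ is a level. The selected level is at most $\eps^*$, so the selected model $\widehat G$ lies in $\mathcal C_{\eps^*}$. After renumbering, each of its classes is within $\delta^*=C\eps^*\log K\ge R_{OPT}$ of the true one.

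Apply Lemma \ref{l:stab} with $S$ the union of the relevant coordinates of $F$ and $\widehat G$, and with $\phi_i'$ the marginal class densities of $\widehat G$. Take $\lambda=\log\{K/(\delta^*R_{OPT})\}\le2\log(K/R_{OPT})$, so that $\delta^*\lambda\le Cb_n$. Let $x\sim\phi_l$ satisfy \eqref{e:alt}, and put $i=T_3(x)$ and $j=T_F(x)$. Since $a_i'\ge1$ and $a_j\ge1$, both indices satisfy the first alternative. As $a_i'\ge a_j'$, we get $f^*(x)\le e^{Cb_n}f_i(x)$. This fails on a set of $f$-mass at most $4Ke^{-\lambda}=4\delta^*R_{OPT}$. Therefore
\begin{align*}
R_{T_3}-R_{OPT}=\int(f^*-f_{T_3})\le4\delta^*R_{OPT}+(e^{Cb_n}-1)\int_{T_3\ne T_F}f_{T_3}\le Cb_nR_{OPT},
\end{align*}
because $f_{T_3}\le f-f^*$ wherever $T_3\ne T_F$.\qed

\subsection{Proof of Theorem \ref{t:names}}

Condition on $\X$ in the event of the last proof, and keep its numbering. By \eqref{e:own}, $e_i=\phi_i(T_3\ne i)\le Cb_n$ for every $i$. Say that class $i$ fails if fewer than two of its labelled observations lie in cell $i$. This has probability at most $3e_i^2$.

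Cell $j$ can be misnamed only if class $j$ fails or a failing class has two observations in it. So each failing class accounts for at most two misnamed cells. Each misnamed cell adds at most $1/K$ to the error. Thus $R_{T_4}-R_{T_3}$ is bounded by a nonnegative variable with mean at most
\begin{align*}
\frac6K\sum_ie_i^2\le Cb_nR_{T_3}\le Cb_nR_{OPT}.
\end{align*}
Markov's inequality completes the proof.\qed

\subsection{Proof of Theorem \ref{t:lower}}

By the Varshamov--Gilbert bound and its sparse version (Massart, 2007, Lemmas 4.7 and 4.10), there is a set $\mathcal V$ of at least two unit vectors in $\R^{p-1}$, each with at most $s-1$ nonzero entries, with mutual distances at least $1/2$ and $\log|\mathcal V|\ge cs\log(ep/s)$. Put $\tau^2=\min\{1,K\log|\mathcal V|/(8n)\}$.

For $v\in\mathcal V$ let $\theta=(a,\tau v)$, where $a\ge1$. Take $\Sigma=I$, $\mu_1=\theta$, $\mu_2=-\theta$, and $\mu_i=(iL,0,\dots,0)$ for $i\ge3$. These models lie in $\Theta(K,s)$, and $b=\|\theta\|$ does not depend on $v$. As $L\to\infty$, both $\omega$ and $KR_{OPT}$ tend to $2\Phi(-b)$. Choose $a$ so that this limit is below $\bar\omega$.

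Let $\varphi_\theta$ be the density of $N(\theta,I)$. For any rule $T$, let $A_\theta$ be the symmetric difference of $\{T=1\}$ and $\{\theta\trans x>0\}$. Counting only errors in the first two classes,
\begin{align*}
KR_T\ge\varphi_\theta(T\ne1)+\varphi_{-\theta}(T=1)=2\Phi(-b)+e_\theta,\qquad e_\theta=\int_{A_\theta}|\varphi_\theta-\varphi_{-\theta}|.
\end{align*}
Here $|\varphi_\theta-\varphi_{-\theta}|\ge2e^{-b^2/2}|\theta\trans x|\varphi_0$.

Let $\theta\ne\theta'$ and $r=\|\theta-\theta'\|/2\in[\tau/4,1]$. Every point where $\theta\trans x$ and $(\theta')\trans x$ have opposite signs lies in $A_\theta\cup A_{\theta'}$. The vectors $\theta-\theta'$ and $\theta+\theta'$ are orthogonal. So, with independent standard normal $z_1$ and $z_2$,
\begin{align*}
e_\theta+e_{\theta'}\ge2e^{-b^2/2}E(r|z_2|-b|z_1|)_+\ge cr^2e^{-b^2/2}/b\ge c\tau^2\Phi(-b).
\end{align*}
The second inequality uses the event $\{|z_2|\ge1,\ |z_1|\le r/(2b)\}$. Hence, for large $L$ and small $c$, the events $\{R_T/R_{OPT}-1<c\tau^2\}$ for different $v$ are disjoint.

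The Kullback--Leibler divergence between the laws of two labelled samples is $n\|\theta-\theta'\|^2/K\le\frac12\log|\mathcal V|$. Under such a bound, Birg\'e's inequality (Massart, 2007, Corollary 2.18) states that one of the disjoint events has probability at most $2e/(2e+1)<6/7$ under its own model.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Abramovich, F. and Pensky, M. (2019). Classification with many classes: challenges and pluses. {\it J. Multivariate Anal.} 174.
\item Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2018). Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. {\it NeurIPS}.
\item Bakshi, A. and Kothari, P. (2020). Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970.
\item Bing, X., Li, B. and Wegkamp, M. (2026). A new regression lens on multi-class classification. arXiv:2402.14260.
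\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\it ESAIM Probab. Stat.} 9.
\item Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. {\it J. Amer. Statist. Assoc.} 106.
\item Cai, T., Ma, J. and Zhang, L. (2019). CHIME: clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. {\it Ann. Statist.} 47.
\item Cai, T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. {\it J. R. Stat. Soc. B} 81.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\it Math. Res. Lett.} 8.
\item Castelli, V. and Cover, T. (1995). On the exponential value of labeled samples. {\it Pattern Recognit. Lett.} 16.
\item Chen, X. and Zhang, A. Y. (2024). Achieving optimal clustering in Gaussian mixture models with anisotropic covariance structures. {\it NeurIPS}.
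\item Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
\item Diakonikolas, I., Hopkins, S., Kane, D. and Karmalkar, S. (2020). Robustly learning any clusterable mixture of Gaussians. arXiv:2005.06417.
\item El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. {\it IEEE Trans. Inform. Theory} 68.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\it Geom. Funct. Anal.} 23.
\item Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. {\it Mach. Learn.} 18.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. {\it Ann. Statist.} 46.
\item Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
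\item Kwon, J. and Caramanis, C. (2020). The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. {\it COLT}.
\item Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} 35.
\item L\"offler, M., Zhang, A. Y. and Zhou, H. (2021). Optimality of spectral clustering in the Gaussian mixture model. {\it Ann. Statist.} 49.
\item Luo, R. and Qi, X. (2015). Asymptotic optimality of sparse linear discriminant analysis with arbitrary number of classes. arXiv:1508.01131.
\item Massart, P. (2007). {\it Concentration Inequalities and Model Selection}. Springer.
\item Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.
\item Pensia, A., Jog, V. and Loh, P.-L. (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. {\it IEEE Trans. Inform. Theory} 70.
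\item Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. {\it FOCS}.
\item Romanov, E., Bendory, T. and Ordentlich, O. (2022). On the role of channel capacity in learning Gaussian mixture models. {\it COLT}.
\item Shao, J., Wang, Y., Deng, X. and Wang, S. (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. {\it Ann. Statist.} 39.
\item Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Ann. Statist.} 13.
\end{list}}

\end{document}
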